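# No-Swap-Regret Learning without Feedback in a Logarithmic-Depth Attention Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Ozdaglar (2026) realize no-external-regret learning with one attention layer that reads only past losses. Their no-swap-regret model also solves a fixed-point equation in every round and feeds the solution back into the next token. Evaluating it on $T$ losses therefore takes $T$ sequential steps. We ask whether depth can replace this feedback, and show that it can. For every number of actions $d$ and every $\delta>0$, we construct a feed-forward stack of $O(\log T)$ gated linear-attention layers, of width independent of $T$, whose swap regret is $O(T^{1/2+\delta})$ on every bounded loss sequence. The network reads only the losses and computes no fixed point. The exponent $1/2$ is optimal, while the earlier methods we know of give only $T/\mathrm{polylog}\,T$ at polylogarithmic depth and width. We also show that $d-1$ layers already achieve a polynomial rate, and that a single order-invariant layer has linear swap regret when $d\ge3$.

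## 1 Introduction

Attention models are increasingly used to make sequential decisions, and regret is a basic measure of how well they do so. Park et al. (2024) proposed training them directly on their regret over sampled loss sequences. Such training supplies no target trajectory, so the model must generate its own play on each sequence. A model that reads only losses can do this for all rounds at once.

Park and Ozdaglar (2026) study two architectures in this framework. The first reads only losses and implements smoothed fictitious play, which has no external regret. The second implements the no-swap-regret algorithm of Blum and Mansour (2007). Its token at round $t$ is $\ell_t\otimes\pi_t$, where $\pi_t$ is the model's own output, obtained from a fixed-point layer. The second model is thus recurrent, and its training objective avoids the recurrence by substituting independent Gaussian vectors for the tokens.

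Feedback is natural here, because swap regret compares actions on the rounds in which the learner played them. This raises the following question.

> *Can a feed-forward attention network that never sees its own output have near-optimal swap regret, and how much depth does it take?*

Existing tools leave a large gap. The multiscale algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024) need no feedback, but they guarantee only an inverse-logarithmic average regret. Generic simulation of a recurrent learner (Liu et al., 2023) preserves its rate, but needs width polynomial in $T$. Table 1 collects these comparisons.

Our main result, Theorem 1, attains swap regret $O(T^{1/2+\delta})$ at logarithmic depth and constant width. Each block of the network corrects the policy produced by the block below it. A plain chain of such corrections gives a bound that decays inversely with its length. We obtain exponential decay by making successive groups of blocks geometrically slower, and by measuring progress against deviations that pay for changing over time. Our second result, Theorem 2, gives a polynomial rate at a depth that does not depend on $T$.

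**Notation.** We write $[d]=\{1,\dots,d\}$, $\Delta_d$ for the simplex, $e_i$ for its vertices, and $\Phi$ for the set of column-stochastic $d\times d$ matrices. The matrix norm $\|A\|$ is the largest $\ell_1$-norm of a column. It is submultiplicative and equals $1$ on $\Phi$. We put $x^+=\max(x,0)$ and let $\mathrm{clip}_{[a,b]}$ be projection onto $[a,b]$. Throughout, $d\ge2$ and $T\ge2$.

## 2 Preliminaries

### 2.1 Feedback-Free Gated Linear Attention

Position $t$ starts with the feature vector $(\ell_t,t)$. In each layer, every head computes a value $v_t\in\mathbb R$ and a gate $\gamma_t\in\{0,1\}$ from the features that the previous layer left at position $t$. It then forms

$$
y_t=\sum_{s\le t}\Big(\prod_{s<u\le t}\gamma_u\Big)v_s,\qquad y_0=0,
$$

and returns $y_{t-1}$ at position $t$. A position-wise map combines the old features and the head outputs into new features. In particular, it can recover $y_t=\gamma_ty_{t-1}+v_t$.

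With $\gamma\equiv1$, the head is the running sum computed by linear attention with a fixed query. If $\gamma_t=0$ at some marked positions and $(\gamma_t,v_t)=(1,0)$ elsewhere, the head retrieves the value at the latest marked position. We call this a *hold head*.

Position-wise maps are straight-line programs built from $+,-,\times,\lfloor\cdot\rfloor$, comparisons and rational constants. The *depth* is the number of layers. The *width* bounds the number of heads, features and position-wise operations in each layer.

The output at position $t$ is a policy $\pi_t\in\Delta_d$, which is required not to depend on $\ell_t$. Hence $\pi_t$ depends only on $\ell_1,\dots,\ell_{t-1}$, and a placeholder can stand in for $\ell_t$ during play. We call such a network *feedback-free*.

### 2.2 Performance Metric: Swap Regret

Losses lie in $[0,1]^d$. For a policy sequence $\pi=(\pi_1,\dots,\pi_T)$, define

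$$
r_t^{ij}(\pi)=\pi_{t,i}(\ell_{t,i}-\ell_{t,j})\in[-1,1],\qquad
\text{Swap-Regret}(\pi)=\sum_{i=1}^d\max_{j\in[d]}\sum_{t=1}^Tr_t^{ij}(\pi).
$$

Swap regret dominates external regret, so every learner has worst-case swap regret $\Omega(\sqrt T)$ (Cesa-Bianchi and Lugosi, 2006). Our upper bounds hold for every loss sequence, and therefore against adaptive adversaries.

| Method | Depth without feedback | Width | Swap regret |
|---|---|---|---|
| Blum–Mansour, unrolled | $T$ | $1$ | $\sqrt T$ |
| The same, restarted every $B$ rounds | $B$ | $1$ | $T/\sqrt B$ |
| The same, discretized and simulated as an automaton | $\log T$ | $\mathrm{poly}(T)$ | $\sqrt T$ |
| Dagan et al.; Peng and Rubinstein | $1$ | $\log T$ | $T\log\log T/\log T$ |
| **Corollary 1(a)** | $\log T$ | $1$ | $T^{1/2+\delta}$ |
| **Corollary 1(c)** | $T^\delta$ | $T^\delta$ | $\sqrt T$ |
| **Theorem 2** | $d-1$ | $1$ | $T^{1-1/(2d-2)}$ |

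*Table 1: Upper bounds, up to factors depending on $d$ and $\delta$. The first four rows are what earlier methods give when written as feedback-free networks. For those rows we also allow exponentials and divisions in the position-wise maps.*

## 3 Near-Optimal Swap Regret at Logarithmic Depth

The network is assembled in four steps.

**Tracker.** Fix a spacing $h\ge4$ and an integer $n\ge2$. Given $r\in[-1,1]^T$, put $R_t=\sum_{s\le t}r_s$ and $Z_0=X_0=0$, and define

$$
Z_t=\begin{cases}z&\text{if }|R_t-hz|\le\frac12\text{ for an integer }z,\\ Z_{t-1}&\text{otherwise,}\end{cases}
\qquad
X_t=\mathrm{clip}_{[0,n]}(X_{t-1}+Z_t-Z_{t-1}).
$$

The tracker outputs $p_t=X_{t-1}/n\in[0,1]$. Although it is defined recursively, three attention layers compute it exactly (Lemma 5).

**Block.** Fix $D\ge1/4$. Given a policy sequence $\pi$, let $p^{ij}$ be the output of the tracker on $r^{ij}(\pi)$ with $h=16D$. The block $\mathcal B_{D,n}$ outputs the sequence $P_t\pi_t$, where

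$$
P_t=I+\frac1d\sum_{i\ne j}p_t^{ij}\,(e_j-e_i)e_i^\top\in\Phi. \tag{1}
$$

Thus it moves a fraction $p^{ij}_t/d$ of the mass on action $i$ to action $j$.

**Stage.** Fix an integer $m\ge2$ and let $L=3dm$. The stage at scale $D$ maps $\pi$ to the average of its first $L$ iterates under the block:

$$
\bar\pi=\frac1L\sum_{l=0}^{L-1}(\mathcal B_{D,7L})^l\,\pi .
$$

**Network.** Put $C=336d^2$ and $D_j=(Cm)^j/4$. Start from $\pi^{[0]}\equiv e_1$, and obtain $\pi^{[j+1]}$ from $\pi^{[j]}$ by the stage at scale $D_j$. Output $\pi^{[k]}$.

**Theorem 1.** *For all integers $m\ge2$ and $k\ge1$, this is a feedback-free network of depth at most $9dmk$ and width $O(d^3m)$. For every $T$ and every loss sequence in $[0,1]^d$,*

$$
\text{Swap-Regret}(\pi^{[k]})\le\frac T{m^k}+(Cm)^k .
$$

**Proof structure for Theorem 1.** Let $\mathcal S_D(\pi)$ be the largest gain available to a time-varying swap deviation that pays $D$ per unit of movement. If we correct $\pi$ and a deviator then corrects the result, the composition is itself a deviation from $\pi$. Any net gain made by the correction is therefore subtracted from $\mathcal S_D$.

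A block captures a $1/d$ fraction of what is available to much slower deviations, namely those paying $D'=CmD$. Its error is at most $\mathcal S_D(\pi)/L$. The key point is that this error is proportional to the *remaining* regret rather than to $T$, because the quantizer $Z$ moves up only after regret has accumulated.

A chain of $L$ blocks cannot spend more than $3\mathcal S_D(\pi)$ in total, so its average satisfies $\mathcal S_{D'}(\bar\pi)\le\mathcal S_D(\pi)/m$. We iterate this contraction $k$ times, and finish by noting that a constant deviation moves by at most $4$. The details are in Appendices A and B.

**Corollary 1.** *Feedback-free networks achieve each of the following.*

*(a) For $\delta\in(0,1/2)$: swap regret $d^{O(1/\delta)}T^{1/2+\delta}$, with depth $d^{O(1/\delta)}\log T$ and width $d^{O(1/\delta)}$.*

*(b) For fixed $d$: swap regret $T^{1/2+o(1)}$, with depth $O(\log^2T)$ and width $O(\log T)$.*

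*(c) For fixed $d$ and $\delta>0$: swap regret $O(\sqrt T)$, with depth and width $O(T^\delta)$.*

*Proof.* Take $k=\lceil\log T/\log(Cm^2)\rceil$. Then $T/m^k\le(Cm)^k$, so the regret is at most

$$
2(Cm)^k\le2Cm\,T^{\log(Cm)/\log(Cm^2)}\le2Cm\,T^{\frac12+\frac{\log C}{4\log m}} .
$$

Choose $m=\lceil C^{1/(4\delta)}\rceil$ for (a), and $m=1+\lceil\log T\rceil$ for (b). For (c), instead take $k=\lceil1/(2\delta)\rceil$ and $m=\lceil T^{1/(2k)}\rceil$. Theorem 1 then gives $(1+(2C)^k)\sqrt T$. ∎

**Remark (Parallel evaluation and precision).** Each head is a prefix composition of affine maps, which takes $O(T)$ operations and $O(\log T)$ parallel time (Ladner and Fischer, 1980). For fixed $d$ and $\delta$, the entire play of network (a) can therefore be computed with $O(T\log T)$ operations in $O(\log^2T)$ parallel time. Numbers of $O(\log T)$ bits suffice (Appendix A.3).

The guarantee transfers to games in the usual way.

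**Corollary 2.** *Suppose every player of a fixed finite game uses network (a) on their expected losses, scaled to $[0,1]$. Then the time average of the joint mixed play is an $O(T^{-1/2+\delta})$-correlated equilibrium.*

Indeed, a player's best gain from an action-dependent deviation under this average equals their swap regret divided by $T$.

### 3.1 Shorter horizons and switching deviations

Later stages preserve the guarantees of earlier ones.

**Proposition 1.** *Let $Q_1,\dots,Q_T\in\Phi$ be constant on each of $s$ intervals that partition $[T]$. Then, for every $0\le j\le k$,*

$$
\sum_{t=1}^T\big\langle\ell_t,\pi^{[k]}_t-Q_t\pi^{[k]}_t\big\rangle\le\frac{7T}{m^j}+s(Cm)^j .
$$

Consider network (a) built for horizon $T_{\max}$, and take $j=\lceil\log(T/s)/\log(Cm^2)\rceil$. The bound becomes $O\big(s\,(T/s)^{1/2+\delta}\big)$, simultaneously for all $s\le T\le T_{\max}$.

## 4 Swap Regret at Constant Depth

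Call a learner *order-invariant* if its policy depends only on the multiset of past losses. The external-regret model of Park and Ozdaglar is an example. So is any single attention layer with a fixed query and no gates or positional information, whatever its width and output map.

**Proposition 2.** *If $d\ge3$ and $T\ge16$, every order-invariant learner has swap regret at least $T/400$ on some loss sequence in $[0,1]^d$.*

The proof is in Appendix D. With gates, a fixed number of layers gives a polynomial rate.

**Theorem 2.** *For every $d$ and $T$, some feedback-free network of depth $d-1$ and width $O(d)$ has swap regret at most $3d^2\,T^{1-1/(2d-2)}$ on every loss sequence.*

**Proof structure for Theorem 2.** Each layer introduces one new action. For every old action, a two-action learner decides how much of its mass to pass to the new one. These learners update only at the ends of the blocks on which the old policy already has small swap regret. They therefore preserve all comparisons among the old actions. Appendix C gives the proof.

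## 5 Conclusion

Logarithmic depth can replace both the feedback and the fixed-point layer of the Blum–Mansour architecture, at an arbitrarily small cost in the regret exponent. Constant depth already gives a polynomial rate.

These results concern what attention can represent and compute in parallel. The networks use hard gates and rounding, and we do not show that gradient training finds them. Our only architectural lower bound is for order-invariant learners, so we do not know whether logarithmic depth is necessary. It also remains open whether $O(\sqrt T)$ is possible at polylogarithmic depth and width, and whether the depth can be polylogarithmic in $d$.

## Appendix A: Proof of Theorem 1 and Proposition 1

Fix the loss sequence throughout.

### A.1 Deviations that pay for movement

For $Q\in\Phi^T$, set $Q_0=Q_{T+1}=I$ and define

$$
G(Q,\pi)=\sum_{t=1}^T\langle\ell_t,\pi_t-Q_t\pi_t\rangle,\qquad
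\mathrm{TV}(Q)=\sum_{t=0}^T\|Q_{t+1}-Q_t\|,
$$

$$
\mathcal S_D(\pi)=\max_{Q\in\Phi^T}\big\{G(Q,\pi)-D\,\mathrm{TV}(Q)\big\}.
$$

We also need a scalar version. For $u\in[0,1]^T$, set $u_0=u_{T+1}=0$ and $\mathrm{tv}(u)=\sum_{t=0}^T|u_{t+1}-u_t|$. The total upward and total downward movements of $u$ each equal $\mathrm{tv}(u)/2$. Define

$$
V_D(r)=\max_{u\in[0,1]^T}\{\langle u,r\rangle-D\,\mathrm{tv}(u)\},\qquad
\mathcal V_D(\pi)=\sum_{i\ne j}V_D(r^{ij}(\pi)).
$$

Products of sequences are taken round by round.

**Lemma 1.** *Let $D>0$.*

*(a) $\mathcal S_D$ is convex in $\pi$ and lies in $[0,T]$. Moreover, $\text{Swap-Regret}(\pi)\le\mathcal S_D(\pi)+4D$.*

*(b) For every $P\in\Phi^T$, $\ \mathcal S_D(P\pi)\le\mathcal S_D(\pi)-G(P,\pi)+D\,\mathrm{TV}(P)$.*

*(c) $\mathcal S_{dD}(\pi)\le\mathcal V_D(\pi)$ and $\mathcal V_{2D}(\pi)\le d\,\mathcal S_D(\pi)$.*

*Proof.* (a) $\mathcal S_D$ is a maximum of affine functions of $\pi$. The choice $Q\equiv I$ has value $0$, and $G\le T$ always. A constant sequence has $\mathrm{TV}\le4$.

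(b) We have

$$
Q_{t+1}P_{t+1}-Q_tP_t=(Q_{t+1}-Q_t)P_{t+1}+Q_t(P_{t+1}-P_t),
$$

so $\mathrm{TV}(QP)\le\mathrm{TV}(Q)+\mathrm{TV}(P)$. Hence

$$
G(Q,P\pi)=G(QP,\pi)-G(P,\pi)\le\mathcal S_D(\pi)+D\,\mathrm{TV}(Q)+D\,\mathrm{TV}(P)-G(P,\pi).
$$

Subtract $D\,\mathrm{TV}(Q)$ and maximize over $Q$.

(c) Given $Q$, put $q^{ij}_t=(Q_t)_{ji}$. Then $G(Q,\pi)=\sum_{i\ne j}\langle q^{ij},r^{ij}\rangle$ and $\sum_{i\ne j}\mathrm{tv}(q^{ij})\le d\,\mathrm{TV}(Q)$. This gives the first inequality.

Conversely, take arbitrary $p^{ij}\in[0,1]^T$ and define $P$ by (1). Then

$$
G(P,\pi)=\frac1d\sum_{i\ne j}\langle p^{ij},r^{ij}\rangle,\qquad
\mathrm{TV}(P)\le\frac2d\sum_{i\ne j}\mathrm{tv}(p^{ij}). \tag{2}
$$

Therefore $\frac1d\sum_{i\ne j}\big[\langle p^{ij},r^{ij}\rangle-2D\,\mathrm{tv}(p^{ij})\big]\le\mathcal S_D(\pi)$. Maximizing over the $p^{ij}$ gives the second inequality. ∎

### A.2 Contraction across a stage

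**Lemma 2 (One block).** *The matrices $P$ used by $\mathcal B_{D,n}$ on input $\pi$ satisfy*

$$
G(P,\pi)-D\,\mathrm{TV}(P)\ge\frac1d\,\mathcal S_{16dnD}(\pi)-\frac7n\,\mathcal S_D(\pi).
$$

*Proof.* Apply Lemma 4 of Appendix B to each $r^{ij}(\pi)$ with $h=16D$. By (2) and Lemma 1(c),

$$
G(P,\pi)\ge\frac1d\Big(\mathcal V_{16nD}(\pi)-\frac6n\mathcal V_{2D}(\pi)\Big)\ge\frac1d\mathcal S_{16dnD}(\pi)-\frac6n\mathcal S_D(\pi),
$$

$$
D\,\mathrm{TV}(P)\le D\cdot\frac2d\cdot\frac{4\mathcal V_{2D}(\pi)}{16nD}\le\frac{\mathcal S_D(\pi)}{2n}.
$$

Subtracting the second bound from the first proves the claim. ∎

**Lemma 3 (One stage).** *If the stage at scale $D$ maps $\pi$ to $\bar\pi$, then*

$$
\mathcal S_{CmD}(\bar\pi)\le\frac{\mathcal S_D(\pi)}m,
\qquad
\mathcal S_H(\bar\pi)\le\mathcal S_H(\pi)+3\mathcal S_D(\pi)\quad\text{for }0<H\le D.
$$

*Proof.* Here $n=7L=21dm$, so $16dn=Cm$ and $7/n=1/L$. Write

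$$
\pi^{(l)}=(\mathcal B_{D,n})^l\pi,\qquad w_l=\mathcal S_D(\pi^{(l)}),\qquad w_l'=\mathcal S_{CmD}(\pi^{(l)}).
$$

Lemmas 1(b) and 2 give

$$
w_{l+1}\le(1+1/L)\,w_l-w_l'/d. \tag{3}
$$

All $w_l$ and $w'_l$ are nonnegative, and $(1+1/L)^L\le3$. Unrolling (3) therefore yields $w_l\le3w_0$ for $l\le L$, and

$$
0\le w_L\le3w_0-\frac1d\sum_{l<L}w_l'.
$$

By convexity,

$$
\mathcal S_{CmD}(\bar\pi)\le\frac1L\sum_{l<L}w'_l\le\frac{3dw_0}L=\frac{w_0}m.
$$

For $H\le D$, the same two lemmas give $\mathcal S_H(\pi^{(l+1)})\le\mathcal S_H(\pi^{(l)})+w_l/L$. Thus $\mathcal S_H(\pi^{(l)})\le\mathcal S_H(\pi)+3w_0$ for all $l<L$. Convexity gives the second claim. ∎

*Proof of Theorem 1.* We start from $\mathcal S_{D_0}(\pi^{[0]})\le T$. By Lemma 3 and induction,

$$
\mathcal S_{D_j}(\pi^{[j]})\le T/m^j\qquad(0\le j\le k).
$$

Lemma 1(a) gives the regret bound, since $4D_k=(Cm)^k$.

By Lemma 5, a block takes three layers of width $O(d^2n)=O(d^3m)$. Its last position-wise map forms $P_t\pi_t$ and updates the stage's running average. There are at most $Lk$ blocks, so the depth is at most $9dmk$. By induction over the blocks, every intermediate policy at position $t$ depends only on $\ell_1,\dots,\ell_{t-1}$. ∎

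*Proof of Proposition 1.* Apply the second inequality of Lemma 3 with $H=D_j$ to the stages at scales $D_j,\dots,D_{k-1}$. Since $m\ge2$,

$$
\mathcal S_{D_j}(\pi^{[k]})\le\frac T{m^j}+3\sum_{i=j}^{k-1}\frac T{m^i}\le\frac{7T}{m^j}.
$$

A sequence with $s$ constant pieces has $\mathrm{TV}(Q)\le2(s+1)\le4s$, and $4D_j=(Cm)^j$. ∎

### A.3 Finite precision

Round the losses down to multiples of $2^{-b}$. After each block and each stage, round the first $d-1$ coordinates of the policy down to multiples of $2^{-b}$, and give the remainder to the last coordinate. This moves each policy by at most $\varepsilon=2d\,2^{-b}$ in $\ell_1$.

Since $(I-Q_t)^\top\ell_t\in[-1,1]^d$, each such rounding changes any $\mathcal S_D$ by at most $\varepsilon T$. Lemma 2 holds for every input sequence, including rounded ones. Hence (3) acquires an additive term $\varepsilon T$, and the first bound of Lemma 3 acquires $(3d+1)\varepsilon T$. These errors sum geometrically over the stages. Rounding the losses changes swap regret by at most $2^{-b}T$.

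The total extra regret is $O(d^2\,2^{-b}T)$, which is $O(1)$ for a suitable $b=O(\log(dT))$. Every number in the rounded network is then a rational with $O(\log T+k\log(dm))$ bits.

## Appendix B: Deferred Lemmas

**Lemma 4 (Tracker guarantee).** *Let $p$ be the output of the tracker on $r\in[-1,1]^T$, and put $V=V_{h/8}(r)$. Then*

$$
\mathrm{tv}(p)\le\frac{4V}{nh},\qquad\langle p,r\rangle\ge V_{nh}(r)-\frac{6V}n .
$$

*Proof.* Write $z_t=Z_t-Z_{t-1}$ and $E_t=R_t-hZ_t$, so that $E_0=0$ and $r_t=hz_t+E_t-E_{t-1}$.

*Step 1: the quantizer.* We show by induction that $|E_t|<h-\frac12$ and $|z_t|\le1$. The hypothesis at $t-1$ gives $|R_t-hZ_{t-1}|<h+\frac12$. If this distance is at least $h-\frac12$, then $R_t$ is within $\frac12$ of $h(Z_{t-1}\pm1)$, so $|z_t|=1$ and $|E_t|\le\frac12$. Otherwise $R_t$ is more than $\frac12$ away from every multiple of $h$ other than $hZ_{t-1}$, so $z_t=0$ and $|E_t|<h-\frac12$.

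*Step 2: counting upward moves.* Let $N$ be the number of rounds with $z_t=1$. For such a round $t$, let $s<t$ be the previous round at which $Z$ moved, or $0$ if there is none. Then $|E_s|,|E_t|\le\frac12$, so $R_t-R_s\ge h-1$.

The $N$ intervals $(s,t]$ are disjoint, and the indicator of their union has $\mathrm{tv}\le2N$. Using $h\ge4$,

$$
V\ge N(h-1)-\frac h8\cdot2N\ge\frac{Nh}2. \tag{4}
$$

The sequence $X$ moves up at most $N$ times, so $\mathrm{tv}(p)\le2N/n$. Together with (4), this proves the first claim.

*Step 3: bounding the comparator.* For $u\in[0,1]^T$ and any sequence with $F_0=0$, summation by parts gives

$$
\sum_{t=1}^Tu_t(F_t-F_{t-1})=\sum_{t=1}^TF_t(u_t-u_{t+1}).
$$

For $F=E$, this is at most $h\,\mathrm{tv}(u)$ in absolute value. For $F=X$, which lies in $[0,n]$, it is at most $\frac n2\mathrm{tv}(u)$.

Let $a_t=\mathbb 1\{z_t=1,\,X_{t-1}=n\}$ and $b_t=\mathbb 1\{z_t=-1,\,X_{t-1}=0\}$, and put $A=\sum_ta_t$. Then $z_t=X_t-X_{t-1}+a_t-b_t$. Therefore

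$$
\langle u,r\rangle\le hA+\Big(\frac{nh}2+h\Big)\mathrm{tv}(u)\le hA+nh\,\mathrm{tv}(u).
$$

It follows that $V_{nh}(r)\le hA$.

*Step 4: the tracker's gain.* We have $p_t=1$ when $a_t=1$, and $p_t=0$ when $b_t=1$. Since $X_0=0\le X_T$, the sequence $X$ makes at most $2N$ moves. Hence

$$
\langle p,z\rangle=A+\frac1n\sum_tX_{t-1}(X_t-X_{t-1})
=A+\frac{X_T^2-\sum_t(X_t-X_{t-1})^2}{2n}\ge A-\frac Nn .
$$

Consequently $\langle p,r\rangle\ge h\langle p,z\rangle-h\,\mathrm{tv}(p)\ge hA-3hN/n$. Step 3 and (4) now give the second claim. ∎

**Lemma 5 (Tracker implementation).** *Suppose $r_t$ is available at position $t$. Then three layers of width $O(n)$ compute $p_t$ at position $t$, and $p_t$ depends only on $r_1,\dots,r_{t-1}$.*

*Proof.* The first layer uses a running sum to obtain $R_{t-1}$, and hence $R_t$.

The second layer uses a hold head. It marks position $t$ when $R_t$ is within $\frac12$ of a multiple of $h$, and stores $\lfloor R_t/h+\frac12\rfloor$. This gives $Z_{t-1}$, and hence $Z_t$.

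The third layer has one hold head for each $c\in\{0,\dots,n\}$. That head marks $t$ when $Z_t\equiv c\pmod{n+1}$, and stores $Z_t-c$. Adding $c$ to its state gives $W^c_t$, the latest value of $Z$ in residue class $c$, with initial value $W_0^c=c$.

Put $Y_t=Z_t-X_t$. We claim that

$$
\{W_t^0,\dots,W_t^n\}=\{Y_t,Y_t+1,\dots,Y_t+n\}.
$$

This holds at $t=0$. For the inductive step, $|Z_t-Z_{t-1}|\le1$ leaves three cases.

- If $Z_t\in[Y_{t-1},Y_{t-1}+n]$, there is no clipping and $Y_t=Y_{t-1}$. The marked head is overwritten by the value it already holds.
- If $Z_t=Y_{t-1}+n+1$, then $Y_t=Y_{t-1}+1$. The marked head replaces $Y_{t-1}$ by $Z_t$.
- If $Z_t=Y_{t-1}-1$, then $Y_t=Y_{t-1}-1$. The marked head replaces $Y_{t-1}+n$ by $Z_t$.

This proves the claim. Hence $p_t=(Z_{t-1}-\min_cW^c_{t-1})/n$, which is a function of the head outputs at position $t$. ∎

## Appendix C: Proof of Theorem 2

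Let $x=T^{1/(2d-2)}$, $\nu=\lceil x\rceil$ and $n=\nu^2$. Extend the horizon to $n^{d-1}$ with zero losses, which does not change the swap regret. The *level-$j$ blocks* are the consecutive intervals of length $n^j$.

**Construction.** We define policies $\pi^{(a)}$ supported on $[a]$, starting from $\pi^{(1)}\equiv e_1$. For $a\ge2$, abbreviate $r^{ij}=r^{ij}(\pi^{(a-1)})$. Suppose round $t$ lies in the level-$(a-1)$ block $J$ and the level-$(a-2)$ block $K\subseteq J$. For $i<a$, put

$$
q^i_t=\mathrm{clip}_{[0,1]}\Big(\frac12+\frac1{\nu|K|}\sum_{s\in J,\ s<\min K}r_s^{ia}\Big),
$$

$$
\pi^{(a)}_{t,i}=(1-q_t^i)\,\pi^{(a-1)}_{t,i},\qquad
\pi^{(a)}_{t,a}=\sum_{i<a}q^i_t\,\pi^{(a-1)}_{t,i}.
$$

The sum inside $q^i_t$ is the difference of two running sums, which are reset at the starts of $J$ and $K$ respectively. One layer with $2(a-1)$ gated heads therefore computes $\pi^{(a)}$ from $\pi^{(a-1)}$. The network outputs $\pi^{(d)}$.

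**The two-action learners.** Define $f$ by $f(0)=0$ and $f'(y)=\mathrm{clip}_{[0,1]}(\frac12+y/\nu)$. Then $f'$ is $1/\nu$-Lipschitz and $f(y)\ge y^+-\nu/8$. For $y_1,\dots,y_n\in[-1,1]$, Taylor's inequality gives

$$
\sum_bf'\Big(\sum_{b'<b}y_{b'}\Big)y_b\ge f\Big(\sum_by_b\Big)-\frac n{2\nu}\ge\Big(\sum_by_b\Big)^+-\nu .
$$

Take $y_b$ to be the mean of $r^{ia}$ on the $b$-th sub-block of $J$. Multiplying by $|J|/n$ yields

$$
\sum_{t\in J}(1-q^i_t)\,r_t^{ia}\le\frac{|J|}\nu,\qquad-\sum_{t\in J}q^i_t\,r_t^{ia}\le\frac{|J|}\nu. \tag{5}
$$

**Induction on the number of actions.** We claim that, for every level-$(a-1)$ block $J$,

$$
\sum_{i\le a}\max_{j\le a}\sum_{t\in J}r_t^{ij}(\pi^{(a)})\le\frac{a(a-1)}\nu|J|. \tag{6}
$$

For $a=1$ both sides vanish. Let $a\ge2$ and fix $\sigma:[a]\to[a]$. Define two maps on $[a-1]$ by

$$
\tau(i)=\begin{cases}\sigma(i)&\text{if }\sigma(i)<a,\\ i&\text{otherwise,}\end{cases}
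\qquad
\tau'(i)=\begin{cases}\sigma(a)&\text{if }\sigma(a)<a,\\ i&\text{otherwise.}\end{cases}
$$

The gain from applying $\sigma$ to $\pi^{(a)}_t$ equals

$$
\sum_{i<a}\Big[(1-q_t^i)\,r_t^{i\tau(i)}+q^i_t\,r_t^{i\tau'(i)}\Big]
+\sum_{i<a}\Big[\mathbb 1\{\sigma(i)=a\}(1-q^i_t)-\mathbb 1\{\sigma(a)<a\}\,q^i_t\Big]r_t^{ia}.
$$

Each $q^i$ is constant on every sub-block $K$ of $J$. The first term, summed over $K$, is therefore at most $\sum_{i<a}\max_{j<a}\sum_{t\in K}r_t^{ij}$. By induction this is at most $(a-1)(a-2)|K|/\nu$. By (5), the second term summed over $J$ is at most $2(a-1)|J|/\nu$. Adding these bounds proves (6).

At $a=d$, (6) bounds the swap regret by $d^2\nu^{2d-3}$. If $x>2d$, then $\nu\le x(1+\frac1{2d})$, and this is at most $3d^2T/x$. If $x\le2d$, then $3d^2T/x\ge T$ and the theorem is trivial. ∎

## Appendix D: Proof of Proposition 2

We use the losses $\ell(y)=(y,\,1-y,\,\frac14,\,1,\dots,1)$ with $y\in\{0,1\}$, and extend the formula to $y\in[0,1]$ when taking means. Let $\psi(a,b)$ be the probability that the learner puts on action $3$ after seeing $a$ zeros and $b$ ones. Let $\rho$ be its largest swap regret over binary sequences of length $T$. Then $\rho$ also bounds its external regret on these sequences.

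*Step 1: action 3 is played on balanced histories.* Draw $\theta$ uniformly from $[0,1]$, and then draw the $y_t$ independently with mean $\theta$. After $t$ rounds, the number $b$ of ones is uniform on $\{0,\dots,t\}$, and the posterior mean of $\theta$ is $\mu_t=(b+1)/(t+2)$. Applying Jensen's inequality twice,

$$
\mathbb E\min_j\sum_{t=1}^T\ell_j(y_t)\le T\,\mathbb E\min_j\ell_j(\theta)\le\sum_{t=0}^{T-1}\mathbb E\min_j\ell_j(\mu_t).
$$

Hence

$$
\rho\ge\sum_{t=0}^{T-1}\mathbb E\Big[\langle\ell(\mu_t),\pi_{t+1}\rangle-\min_j\ell_j(\mu_t)\Big],
$$

and every bracket is nonnegative.

Let $N=\lfloor T/4\rfloor$, so that $N\ge T/5$, and let $I=\{N,\dots,2N-1\}$. For $a,b\in I$, the count pair $(a,b)$ is reached with probability at least $1/T$, and its posterior mean lies in $[\frac13,\frac23]$. There action $3$ beats every other action by at least $\frac1{12}$. Thus $\sum_{a,b\in I}(1-\psi(a,b))\le12T\rho$. In particular, some $a\in I$ satisfies

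$$
\sum_{b\in I}\psi(a,b)\ge N-\frac{12T\rho}N\ge N-60\rho .
$$

*Step 2: action 3 is rarely played on a run of zeros.* On the all-zero sequence, action $1$ has loss $0$ and action $3$ has loss $\frac14$. Hence $\sum_{t<T}\psi(t,0)\le4\rho$.

*Step 3: the hard sequence.* Present $a$ zeros followed by $T-a$ ones. Replacing action $3$ by action $2$ loses $\frac34$ per unit of mass on a zero, and gains $\frac14$ on a one. Steps 1 and 2 give

$$
\rho\ge\tfrac14(N-60\rho)-3\rho.
$$

Therefore $\rho\ge N/76\ge T/400$. ∎

## Appendix E: Additional Background

**Attention and online learning.** Park et al. (2024) and Mohri et al. (2026) give attention implementations of learners with low external regret. Liu et al. (2023) simulate any finite automaton at logarithmic depth, with a width that grows with the number of states. Our heads are the binary-gate case of gated linear attention (Yang et al., 2024).

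**Swap regret without fixed points.** Averaging a chain of policies so that their gains telescope is the main device of Dagan et al. (2024) and Peng and Rubinstein (2024). The nested blocks in Theorem 2 also follow their work. Their algorithms target very large action sets, and their dependence on $d$ is much better than ours. Zhang et al. (2024) replace a fixed point by an average of iterates, but their learner is still updated using its own output. Foster and Hart (2023) study how to improve a given forecaster by online post-processing, which is the role of one of our blocks. To our knowledge, the contraction in Lemma 3 is new, as is the resulting exponential decay of regret with depth.

**Other ingredients.** Comparators that pay for switching go back to Herbster and Warmuth (1998) and Zinkevich (2003). The quantity $V_D$ is a form of the upward truncated variation studied by Łochowski (2011). The tracker is projected online gradient ascent on a quantized signal. Its implementation in Lemma 5 adapts the classical decomposition of hysteresis operators into relays (Krasnosel'skii and Pokrovskii, 1989). Proposition 2 extends to all order-invariant learners a failure known for exponential weights (Stoltz and Lugosi, 2005) and for mean-based learners (Deng et al., 2019).
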